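# Which Features Should Be Shared? Minimax Rates for Heterogeneous Treatment Effects When Covariates Play Different Roles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In observational studies, the baseline outcome, the treatment assignment and the treatment effect rarely depend on the same covariates. Many learners for the conditional average treatment effect (CATE) try to exploit this, but existing minimax theory does not say how much it can help. We determine the minimax exponent for pointwise and uniform CATE estimation when the three functions depend on arbitrary known subsets of the covariates. The result holds at all Hölder smoothness levels, for an unknown covariate density bounded above and away from zero. One of three learners is always optimal: they match first-stage residuals on the outcome features, on the propensity features, or on their union. Below the oracle rate, the third is strictly best exactly when the number of shared features exceeds an explicit threshold. The lower bound hides a treatment effect in the dependence between covariates, and applies even when outcome and treatment share no feature.

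## 1 INTRODUCTION

Personalized decisions require estimates of how a treatment effect varies across individuals. Because counterfactuals are unobserved, competing estimators are hard to compare on data. Curth and van der Schaar (2021) therefore asked what prior knowledge about the data-generating process implies for the choice of learner.

Much of the knowledge they consider concerns the *roles* of features. A feature may enter both the outcome regression and the propensity score (a confounder), only the former (prognostic), only the latter (an instrument), or the effect itself (predictive). Their network architectures encode such roles, and their experiments show that sharing information between the nuisance estimators can help or hurt. Their error bounds, however, depend only on how hard each function is to learn on its own. The bounds do not register how the feature sets overlap, and have no matching lower bounds.

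This leaves two questions. Given the roles of the features, what is the best possible accuracy? And when must a learner treat the two nuisance functions jointly to reach it? We answer both at the level of rate exponents.

**Contributions** First, we construct three learners and bound their error in supremum norm for every configuration of feature sets (Theorem 1). Second, and mainly, we prove that no estimator improves on the best of the three by any power of $n$ (Theorem 2). Third, we derive exact rules for choosing between the learners, and show that the unknown dependence between covariates can be the sole obstacle to the oracle rate (Corollary 1 and Proposition 1).

### 1.1 Related Work

Künzel et al. (2019), Nie and Wager (2021) and Kennedy (2023) give upper bounds for meta-learners. Alaa and van der Schaar (2018) allow the two outcome regressions to use different features, but their rate is that of the harder regression and does not exploit a simpler effect. The consequences of feature roles for the asymptotic *variance* of average effect estimators are well understood (Hahn, 2004; Rotnitzky and Smucler, 2020). Gu et al. (2026) improve on product-rate bounds for scalar targets, describing the nuisance functions through black-box error budgets.

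Sharp rates for CATE are known when all functions depend on the *same* features. Kennedy et al. (2024) obtain the pointwise rate under conditions on the covariate density, and Liu and Neykov (2026) treat global losses. Closest to this paper is Hou and Li (2026), who find the pointwise exponent when the density is only bounded above and below. Their exponent is the special case of ours in which the three feature sets coincide. To our knowledge, the exponent for general feature sets, its two additional regimes and the transition between regimes are new.

Our learners combine existing ideas:

- close pairs (Robins et al., 2008; Gao and Han, 2020);
- bias-corrected matching (Abadie and Imbens, 2011);
- undersmoothed fits on separate folds (Newey and Robins, 2018);
- polynomial correction of close pairs at a second scale (Aronow and Lopatto, 2026; Dobriban et al., 2026; Hou and Li, 2026).

Lower bounds that match moments by exploiting a rough density are due to Aronow and Lopatto (2026) for variance estimation, and Hou and Li (2026) give the corresponding bound for CATE. With common features, perturbations can be localized in small regions of covariate space. With different features, a unit's neighbours for one nuisance function are typically far from its neighbours for the other. Our construction handles this by coupling perturbations that live on different spaces.

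## 2 PROBLEM DEFINITION

We observe $n$ independent copies of $(Y,X,W)$, with covariates $X\in[0,1]^d$, treatment $W\in\{0,1\}$ and outcome $|Y|\le1$. Write
$$\pi(x)=\mathbb P(W=1\mid X=x),\qquad \mu_w(x)=\mathbb E[Y\mid X=x,W=w],\qquad \tau=\mu_1-\mu_0 .$$
Under consistency, unconfoundedness and overlap, $\tau$ is the CATE.

The Hölder norm $\|f\|_\lambda$ is the maximum of the suprema of all derivatives of order at most $k=\lceil\lambda\rceil-1$ and the $(\lambda-k)$-Hölder constants of those of order $k$.

**Assumption 1** (Design and overlap). *$X$ has an unknown density with values in $[p_-,p_+]$, where $0<p_-<1<p_+$. Further, $\omega\le\pi\le1-\omega$, where $0<\omega<1/2$.*

**Assumption 2** (Feature roles). *For known sets $S,T,R\subseteq\{1,\dots,d\}$ with $S,T\neq\emptyset$, the functions $\mu_0$, $\pi$ and $\tau$ depend only on $x_S$, $x_T$ and $x_R$, respectively. For known $\alpha,\beta,\gamma,L>0$,*
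$$\|\mu_0\|_\alpha\le L,\qquad \|\pi-\tfrac12\|_\beta\le L,\qquad\|\tau\|_\gamma\le L .$$

Let $\mathcal P$ be the resulting model. The confounders are $S\cap T$, the prognostic features $S\setminus T$, the instruments $T\setminus S$ and the predictive features $R$. No relation between the sets is assumed, and $R=\emptyset$ means a constant effect. Since covariates may be dependent, confounding can be present even if $S\cap T=\emptyset$.

Put $d_\mu=|S|$, $d_\pi=|T|$, $d_\tau=|R|$, $d_\cup=|S\cup T|$, $\bar\alpha=\min(\alpha,1)$ and $\bar\beta=\min(\beta,1)$. Define
$$a=\frac{\alpha}{d_\mu},\quad b=\frac{\beta}{d_\pi},\quad \bar a=\frac{\bar\alpha}{d_\mu},\quad \bar b=\frac{\bar\beta}{d_\pi},\quad s=\frac{\bar\alpha+\bar\beta}{d_\cup},\quad \kappa=2+\frac{d_\tau}{\gamma}.$$
An oracle that observes both potential outcomes estimates $\tau$ at the rate $n^{-1/\kappa}$.

All model parameters are fixed as $n\to\infty$. We write $\lesssim$ for inequality up to a constant, and $\lessapprox$ for inequality up to a constant times a power of $\log n$. Both are uniform over $\mathcal P$.

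## 3 CATEGORIZING MATCHED LEARNERS

We classify learners by the features $V$ on which they match units.

| Learner | Index $l$ | $V$ | $(\sigma_\mu,\sigma_\pi)$ |
|---|---|---|---|
| Outcome-matched | $\mu$ | $S$ | $(1,0)$ |
| Propensity-matched | $\pi$ | $T$ | $(0,1)$ |
| Jointly matched | $\cup$ | $S\cup T$ | $(1,1)$ |

The switches $\sigma_\mu,\sigma_\pi$ record which residual is corrected by the match. Only the last learner shares one match between both nuisance functions. Let $\sigma=\sigma_\mu\sigma_\pi$.

Set aside folds $\mathcal D_\mu$ and $\mathcal D_\pi$ of size $\lfloor n/3\rfloor$. Form a main fold from an independent $\mathrm{Poisson}(n/6)$ number of the remaining units. All grids in this section are dyadic.

**(1) Residualize.** Partition $[0,1]^S$ into *$\mu$-cubes* of side $\ell_\mu$ and $[0,1]^T$ into *$\pi$-cubes* of side $\ell_\pi$, where $\ell_\mu^{d_\mu}\asymp\ell_\pi^{d_\pi}\asymp\log^2n/n$. For a variable $U$, let $\hat E_\mu[U]$ be its least squares fit on $\mathcal D_\mu$ by a polynomial in $x_S$ of degree $\lceil\alpha\rceil-1$ on each $\mu$-cube. Define $\hat E_\pi$ likewise from $\mathcal D_\pi$, $T$ and $\beta$. For a unit $i$ in the main fold, put
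$$U_i^\mu=U_i-\hat E_\mu[U](X_i),\qquad W_i^\pi=W_i-\hat E_\pi[W](X_i).$$

**(2) Match.** Partition $[0,1]^V$ into cubes of side $h$. From each cube $c$ with at least two main-fold units, draw one ordered pair $(i,i')$ at random, and set
$$\Delta_c[U]=U^\mu_i-\sigma_\mu U^\mu_{i'},\qquad A_c=W^\pi_i-\sigma_\pi W^\pi_{i'} .$$

**(3) Regress.** Partition $[0,1]^R$ into *cells* of side $\ell_\tau$. Let $\phi(x)$ list, for each cell, a rescaled orthonormal basis of the polynomials of degree at most $\lceil\gamma\rceil-1$, extended by zero. Normalize it so that its entries are bounded and $\int\phi\phi^\top=\ell_\tau^{d_\tau}I$. If $R=\emptyset$, take $\phi=1$. With $\psi_c=\phi(X_i)+\sigma\phi(X_{i'})$, solve
$$\sum_c\psi_cA_c\big(\Delta_c[Y]-\Delta_c[W\phi(X)]^\top\hat\theta\big)=0. \tag{1}$$
The output $\hat\tau_l$ is $\phi^\top\hat\theta$ clipped to $[-L,L]$. If any step is undefined, the output is zero.

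Units are never matched on purely predictive features. A pair may therefore involve two distant cells, which is why (1) is solved as a single system.

## 4 THEORETICAL ANALYSES OF MATCHED LEARNERS

Define
$$\rho_\mu=\frac{a+b+\bar a}{1+\kappa\bar a},\qquad \rho_\pi=\frac{a+b+\bar b}{1+\kappa\bar b},\qquad \rho_\cup=\frac{a+b-\bar a-\bar b+2s}{1+\kappa s},$$
and
$$\boxed{\ \rho^*=\min\Big\{\frac1\kappa,\ \max(\rho_\mu,\rho_\pi,\rho_\cup)\Big\}.\ }$$
All proofs are in the supplement.

**Asymptotic Behavior** We first give the rate of each learner.

**Theorem 1** (Learner-specific rates). *Let $l\in\{\mu,\pi,\cup\}$ and $\rho=\min(1/\kappa,\rho_l)$. Choose $\ell_\tau\asymp n^{-\rho/\gamma}$ and $h^{|V|}\asymp n^{\kappa\rho-2}$. Then*
$$\sup_{\mathcal P}\mathbb E\|\hat\tau_l-\tau\|_\infty^2\lessapprox n^{-2\rho}.$$

The exponents reflect one trade-off. Residualizing leaves a product of biases of order $n^{-a-b}$. Keeping only about $n^{1-z}$ closely matched pairs reduces this by a further factor $n^{-G_l(z)}$, where
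$$G_\mu(z)=\bar az,\qquad G_\pi(z)=\bar bz,\qquad G_\cup(z)=s(z+1)-\bar a-\bar b .$$
Regression on these pairs has error $n^{-(1-z)/\kappa}$. Accordingly, $\rho_l$ is the unique solution of
$$\rho=a+b+G_l(1-\kappa\rho). \tag{2}$$
Joint matching reduces both biases at once. It also has an entry cost, $G_\cup(0)\le0$, because close pairs are rarer in the larger space.

One could use different bandwidths for different features, longer chains of matches, or entirely different methods. Our main result shows that none of this improves the exponent.

**Theorem 2** (Lower bound). *For every $x_0\in[0,1]^d$, every $\epsilon>0$ and all sufficiently large $n$,*
$$\inf_{\hat\tau}\sup_{\mathcal P}\mathbb E\big[(\hat\tau(x_0)-\tau(x_0))^2\big]\ge n^{-2\rho^*-\epsilon}.$$
*Hence the minimax squared risk, both at a point and in supremum norm, is $n^{-2\rho^*+o(1)}$.*

The idea is as follows. Suppose unit $i$ is well separated from the others in $x_S$ and in $x_T$. Then $\mu_0$ and $\pi$ can be perturbed at $X_i$ alone, and correlated perturbations imitate a treatment effect for that unit. Such perturbations depend on the sample, so they cannot be used directly in a prior. We reproduce their effect with a random covariate density, chosen before the sample is drawn. Only units that are poorly separated then carry information about $\tau$, and counting them gives (2).

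**When to Share** The two theorems give exact comparisons.

**Corollary 1.**

1. *The oracle exponent $1/\kappa$ is attainable if and only if*
$$\frac{\alpha}{d_\mu}+\frac{\beta}{d_\pi}\ge\frac{\gamma}{2\gamma+d_\tau}.$$
2. *Suppose this fails. Then $\rho^*>a+b$, and $\rho_\mu\ge\rho_\pi$ if and only if $\bar a\ge\bar b$. Put $\bar c=\max(\bar a,\bar b)$ and $z_0=(1-\kappa(a+b))/(1+\kappa\bar c)$. Then $\rho_\cup>\max(\rho_\mu,\rho_\pi)$ if and only if*
$$|S\cap T|>d_\mu+d_\pi-\frac{(\bar\alpha+\bar\beta)(1+z_0)}{\bar a+\bar b+\bar cz_0}. \tag{3}$$
*Condition (3) holds if $S=T$ and fails if $S\cap T=\emptyset$. With all other parameters fixed, $\rho^*$ is constant in $|S\cap T|$ up to this threshold and strictly increasing beyond it.*

Thus, for nuisance functions of given dimension and smoothness, *more confounders never lower the minimax exponent*. In particular, the separate learning rates of $\mu_0$, $\pi$ and $\tau$ do not determine the minimax rate.

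**The Role of Covariate Dependence** The case without confounders is among the hardest in Corollary 1. It becomes as easy as the oracle problem once the covariate distribution is known.

**Proposition 1.** *Suppose $S\cap T=\emptyset$ and the density $p$ of $X$ is known. Then a plug-in learner that regresses on $X_R$ with weights $1/p(X)$ has pointwise squared risk $\lesssim n^{-2/\kappa}$. This requires no smoothness of $\mu_0$ or $\pi$.*

With common features and $\alpha,\beta\le1$, uniform and rough designs have the same exponent (Hou and Li, 2026). With disjoint features, the exponent under an unknown design tends to zero as $a+b\to0$, while the exponent under a known design stays at $1/\kappa$.

## 5 CHOOSING A LEARNER

Table 1 evaluates the exponents for Lipschitz nuisance functions and a constant effect, where the oracle exponent is $1/2$. The column "DR bound" is $a/(1+2a)+b/(1+2b)$. This is the DR-learner guarantee in Theorem 1 of Curth and van der Schaar (2021), with each nuisance function fitted on its own features. In these examples, $\rho_\cup$ is also what the common-feature theory gives when applied to $S\cup T$.

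*Table 1: Exponents for $\alpha=\beta=1$ and $R=\emptyset$. The minimax exponent is in bold.*

| $d_\mu$ | $d_\pi$ | Confounders | DR bound | $\rho_\mu$ | $\rho_\pi$ | $\rho_\cup$ |
|---|---|---|---|---|---|---|
| 10 | 10 | 10 | 0.167 | 0.250 | 0.250 | **0.286** |
| 10 | 10 | 9 | 0.167 | 0.250 | 0.250 | **0.267** |
| 10 | 10 | 5 | 0.167 | **0.250** | **0.250** | 0.211 |
| 10 | 10 | 0 | 0.167 | **0.250** | **0.250** | 0.167 |
| 10 | 5 | 5 | 0.226 | 0.333 | **0.357** | 0.286 |
| 5 | 10 | 5 | 0.226 | **0.357** | 0.333 | 0.286 |

In the first four rows, sharing a match helps only when at least nine of the ten features are common. The fifth row has the feature pattern of the first simulation in Curth and van der Schaar (2021). There the optimal learner uses the prognostic features in the regression but leaves them out of the matching.

## 6 CONCLUSION

We have determined the minimax exponent for CATE estimation under every pattern of confounding, prognostic, instrumental and predictive features. It is always attained by one of three matched learners, and inequality (3) decides whether the two nuisance functions should share a match.

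The results are asymptotic and leave a subpolynomial gap between the bounds. They take the feature sets and smoothness levels as known. If these must be learned, the lower bound still holds but need not be attained. For integrated squared error and $R\ne\emptyset$, Theorem 1 gives an upper bound that we do not claim is sharp.

# SUPPLEMENTARY MATERIALS

## A CONVENTIONS AND AUXILIARY FACTS

A cube in a subset of the coordinates is identified with its preimage in the full covariate space. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ the largest absolute row sum. An event holds *with high probability* if its complement has probability $O(n^{-k})$ for every $k$, uniformly over $\mathcal P$.

**Matrix Bernstein inequality** (Tropp, 2012). Let $M_c$ be independent centered $m\times m$ matrices with $\|M_c\|_2\le C$. Let $\mathsf v$ bound both $\|\sum\mathbb EM_cM_c^\top\|_2$ and $\|\sum\mathbb EM_c^\top M_c\|_2$. Then
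$$\mathbb P\Big(\big\|\textstyle\sum M_c\big\|_2\ge x\Big)\le2m\exp\Big(-\dfrac{x^2}{2\mathsf v+2Cx/3}\Big).$$

**The gain function.** Let $G=\max(G_\mu,G_\pi,G_\cup)$. It is increasing and convex. Since $s\le\bar a+\bar b$, we have $G(0)=0$, so $G$ is superadditive on $[0,\infty)$. By (2), $\max_l\rho_l$ is the unique solution of
$$\rho=a+b+G(1-\kappa\rho). \tag{4}$$

## B PROOFS

### B.1 Proof of Theorem 1

Let $\nu=n^2h^{|V|}\ell_\tau^{d_\tau}\asymp n^{2\rho}$. Since $\kappa\rho\le1$, we have $nh^{|V|}\lesssim1$, and $\phi$ has dimension $\lesssim n$.

Up to an event of exponentially small probability, the main fold is a Poisson process. The matching cubes then yield pairs independently, each with probability $\asymp(nh^{|V|})^2$. Given that $c$ yields a pair, $X_i$ and $X_{i'}$ are independent draws from the law of $X$ conditioned on $c$.

Write $\mathbb E_X$ for expectation given all covariates, folds and chosen pairs. Put $v_i=\pi(X_i)(1-\pi(X_i))$.

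**Step 1: first-stage bias.** By matrix Bernstein and a union bound, with high probability every $\mu$-cube and $\pi$-cube contains $\lesssim\log^2n$ units, and every first-stage Gram matrix, in the rescaled polynomial basis, has eigenvalues $\asymp\log^2n$. On this event both fits are linear smoothers with bounded absolute weight sums. In particular,
$$|A_c|\lesssim1,\qquad \Delta_c[U]=\sum_jw_{cj}U_j\quad\text{with}\quad\sum_j|w_{cj}|\lesssim1 .$$

Let $e=\mu_0-\hat E_\mu[\mu_0(X)]$. On a $\mu$-cube, the fit reproduces the Taylor polynomial of $\mu_0$. The Taylor remainder is $O(\ell_\mu^\alpha)$ and has $\bar\alpha$-Hölder constant $O(\ell_\mu^{\alpha-\bar\alpha})$. The same bounds hold for the fit of the remainder, which is a polynomial of size $O(\ell_\mu^\alpha)$ on that cube. Hence
$$|e|\lesssim\ell_\mu^\alpha,\qquad |e(x)-e(x')|\lesssim\ell_\mu^\alpha(h/\ell_\mu)^{\bar\alpha}$$
whenever $x_S,x'_S$ share a dyadic cube of side $h$. For $h\le\ell_\mu$ this uses that the grids are nested. For $h>\ell_\mu$ the second bound follows from the first.

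The same argument applies to $\pi$. Therefore $|\mathbb E_XA_c|\lesssim\ell_\pi^\beta$, and
$$\big|\Delta_c[\mu_0]\,\mathbb E_XA_c\big|\lessapprox n^{-a-b}(hn^{1/d_\mu})^{\sigma_\mu\bar\alpha}(hn^{1/d_\pi})^{\sigma_\pi\bar\beta}\asymp n^{-a-b-G_l(1-\kappa\rho)}\le n^{-\rho}. \tag{5}$$
The last inequality uses (2) and $\rho\le\rho_l$.

Each pair shares a $\mu$-cube or $\pi$-cube with $\lesssim\log^2n$ other pairs. We can thus colour the pairs with $\lesssim\log^2n$ colours so that pairs of one colour use disjoint sets of units, including the units in their first-stage fits. Their contributions are independent under $\mathbb E_X$.

**Step 2: counts.** Given a dyadic grid on any set of coordinates, call two cells equivalent if some cube of the grid meets both. By nesting, this is an equivalence relation whose classes have a common size $m$. Each cube meets exactly the cells of one class, each in a fraction $1/m$ of the cube's volume.

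With high probability, every cell $B$ satisfies
$$\#\{\text{matched units in }B\}\lesssim\nu,\qquad \sum_c\sum_j|w_{cj}|\,1\{X_j\in B\}\lessapprox\nu . \tag{6}$$
The first count is a sum of independent bounded variables with mean $\asymp\nu$, so Bernstein's inequality applies. It also bounds the main-fold part of the second sum.

For the remaining part, condition on the main fold and use the classes of the $\mu$-grid. A unit $j\in\mathcal D_\mu$ contributes at most a constant times $1\{X_j\in B\}$ times the number of matched units in its $\mu$-cube. These bounds are independent over $j$ and are $\lesssim\log^2n$. Only the $\lesssim m\nu$ matched units in the class of $B$ can be counted, each with probability $\lesssim\ell_\mu^{d_\mu}/m$. The total mean is therefore $\lesssim n\nu\ell_\mu^{d_\mu}\lessapprox\nu$, and Bernstein's inequality gives (6).

**Step 3: the population system.** Let $\bar H=\mathbb E\sum_cv_i\psi_c\psi_c^\top$. Within a cube, independence gives $\mathbb E(f(X_i)+\sigma f(X_{i'}))^2\ge\mathbb Ef(X_i)^2$ for every bounded $f$. Taking $f=\theta^\top\phi$ and summing over cubes gives $\theta^\top\bar H\theta\gtrsim\nu\|\theta\|_2^2$. So $\|\bar H^{-1}\|_2\lesssim1/\nu$.

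Write $\bar H=D+E$, where $E$ collects the cross terms between $i$ and $i'$. The matrix $D$ is block diagonal over cells, with blocks of bounded size and eigenvalues $\asymp\nu$. The matrix $E$ connects only cells in the same class of the matching grid. If these classes have size $m$, one class meets $m\ell_\tau^{d_\tau}/h^{|V|}$ cubes. Each cube contributes $\lesssim(nh^{|V|})^2/m^2$ to an entry, so the entries of $E$ are $\lesssim\nu/m$.

Suppose $\bar H\theta=y$. Restricted to one class,
$$\|\theta\|_1\lesssim\sqrt m\,\|\theta\|_2\lesssim m\|y\|_\infty/\nu .$$
Hence $\|E\theta\|_\infty\lesssim\|y\|_\infty$. From $\theta=D^{-1}(y-E\theta)$ we get $\|\bar H^{-1}\|_\infty\lesssim1/\nu$. The entry bounds also give $\|\bar H\|_\infty\lesssim\nu$.

**Step 4: the empirical system.** Let $\hat H=\sum_c\psi_cA_c\Delta_c[W\phi]^\top$ and $F=\hat H-\bar H$. By (6), $\|F\|_\infty\lesssim\nu$. To bound $\|F\|_2$ with high probability, split $F$ into three parts.

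First, $\|\sum_cv_i\psi_c\psi_c^\top-\bar H\|_2\lessapprox\sqrt\nu$, by matrix Bernstein over the matching cubes.

Second, $A_c$ and $\Delta_c$ have at most the units $i,i'$ in common, so
$$\mathbb E_X\hat H-\sum_cv_i\psi_c\psi_c^\top=\sum_c\psi_c\Big(\sigma(v_{i'}-v_i)\phi(X_{i'})+(\mathbb E_XA_c)\,\Delta_c[\pi\phi]\Big)^\top .$$
If $\sigma=1$, then $T\subseteq V$ and $|v_{i'}-v_i|\lesssim h^{\bar\beta}$. By (6), the absolute row and column sums of this matrix are $\lessapprox\nu(h^{\bar\beta}+\ell_\pi^\beta)$. The same bound follows for its spectral norm.

Third, apply matrix Bernstein to $\hat H-\mathbb E_X\hat H$ within each colour. The summands are bounded. The two variance matrices are dominated by constant multiples of $\sum_c\psi_c\psi_c^\top$ and $\sum_c\mathbb E_X\Delta_c[W\phi]\Delta_c[W\phi]^\top$, whose row sums are $\lessapprox\nu$ by (6). This part is therefore $\lessapprox\sqrt\nu$.

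It follows that $\|\bar H^{-1}F\|_2\le n^{-\delta}$ for some $\delta>0$ and all large $n$. Consequently,
$$\|(\bar H^{-1}F)^k\|_\infty\le\min\big(C^k,\ C\sqrt n\,n^{-k\delta}\big).$$
Use the first bound for $k\le1/\delta$ and the second for larger $k$. The Neumann series then gives $\|\hat H^{-1}\|_\infty\lesssim1/\nu$.

**Step 5: conclusion.** Let $\phi^\top\theta^*$ be the cellwise Taylor approximation of $\tau$, with remainder $|r|\lesssim n^{-\rho}$. With $\varepsilon=Y-\mu_W(X)$, equation (1) becomes
$$\hat H(\hat\theta-\theta^*)=\sum_c\psi_cA_c\Delta_c[\mu_0+Wr+\varepsilon].$$
Each coordinate on the right is a sum of $\lesssim\nu$ bounded terms. The errors $\varepsilon$ are centered given all covariates and treatments. By (5), each term thus has conditional mean $\lessapprox n^{-\rho}$ in absolute value.

Hoeffding's inequality within each colour bounds all coordinates by $\lessapprox\nu n^{-\rho}+\sqrt\nu$ with high probability. Hence $\|\hat\theta-\theta^*\|_\infty\lessapprox n^{-\rho}$. Clipping controls the loss on the remaining event. ∎

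### B.2 Perturbing a Single Unit

The next lemma constructs random functions, chosen without seeing the sample, whose average effect is to perturb exactly one sample point.

Let $Q_0=[0,1)^q$ and $Q=[-1,2)^q$. For $x\in Q_0$ and $x'\in Q$, define the *separation level*
$$k(x,x')=\min\big\{k\ge0:\ \|\lfloor2^kx\rfloor-\lfloor2^kx'\rfloor\|_\infty\ge2\big\}.$$
Then $k(x,x')\ge1$ and $\|x-x'\|_\infty\le4\cdot2^{-k(x,x')}$.

**Lemma 1.** *Fix $q,M\ge1$, $\lambda>0$ and $0<\eta<1/2$, and put $\bar\lambda=\min(\lambda,1)$. There is a constant $C$ such that, for each integer $K\ge0$, there are random functions $(\varphi,g,u)$ on $\mathbb R^q$ with the following properties.*

1. *$\varphi=0$ outside $Q_0$, while $g=1$ and $u=0$ outside $Q$.*
2. *$|g-1|\le\eta$, $\|u\|_\lambda\le1$ and $|\varphi|\le C(K+1)^M2^{\bar\lambda K}$.*
3. *For all $1\le m\le M$, $x_1\in Q_0$ and $x_2,\dots,x_m\in Q$, as polynomials in $\xi_1,\dots,\xi_m$,*
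$$\mathbb E\Big[\varphi(x_1)\prod_{j=1}^mg(x_j)\big(1+\xi_ju(x_j)\big)\Big]=\xi_1\,1\Big\{\sum_{j=2}^mk(x_1,x_j)=K\Big\}. \tag{7}$$

*Proof.* Say that a function of $x_1\in Q_0$ and $x_2,\dots,x_r,y\in Q$ has *cost* at most $A$ if it is an integral of products $f_1(x_1)\cdots f_r(x_r)u(y)$ against a signed measure of total variation at most $A$. Here $|f_j|\le1$ and $\|u\|_\lambda\le1$ on $Q$. Costs add under sums. They multiply, up to a constant, under products.

**Step 1: separating two points.** For $k\ge1$ we construct $\Lambda_k(x,x';y)$ of cost $\lesssim2^{\bar\lambda k}$ such that
$$\Lambda_k(x,x';x)=1\{k(x,x')=k\},\qquad\Lambda_k(x,x';x')=0 .$$
Once two dyadic indices differ by at least two, they do so at all finer levels. So $\{k(x,x')=k\}$ is a disjoint union of a bounded number of events
$$\lfloor2^kx\rfloor\equiv\varrho\pmod 8,\qquad\lfloor2^kx'\rfloor=\lfloor2^kx\rfloor+o,\qquad 2\le\|o\|_\infty\le3 .$$
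The indicator of such an event has cost at most one. Indeed, for independent random signs $\varsigma$ indexed by $\mathbb Z^q$, it equals
$$\mathbb E\big[1\{\lfloor2^kx\rfloor\equiv\varrho\}\,\varsigma(\lfloor2^kx\rfloor)\,\varsigma(\lfloor2^kx'\rfloor-o)\big].$$
Choose a coordinate $j$ with $|o_j|\ge2$. We multiply the indicator by a factor that, on the event, equals $1$ at $y=x$ and $0$ at $y=x'$.

If $\lambda\le1$, use $\varpi(2^ky_j-\varrho_j)$, where $\varpi$ is smooth, $8$-periodic, one on $[0,1]$ and zero on $[2,7]$. Its Hölder norm is $\lesssim2^{\lambda k}$.

If $\lambda>1$, use $(x'_j-y_j)/(x'_j-x_j)$. The numerator has bounded cost. If $o_j\ge2$, then on the event
$$\frac1{x'_j-x_j}=2^k\int_0^\infty e^{-t(o_j-1)}\,e^{-t\{2^kx'_j\}}\,e^{-t(1-\{2^kx_j\})}\,dt ,$$
where braces denote fractional parts. The right side has cost at most $2^k$. The case $o_j\le-2$ is symmetric. Summing over the events gives $\Lambda_k$.

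**Step 2: separating one point from all others.** Let $\Lambda=\sum_{k=1}^K\zeta^k\Lambda_k$, and let $[\zeta^K]$ extract the coefficient of $\zeta^K$. Let $\chi_0$ be smooth, equal to one on $Q_0$ and compactly supported in the interior of $Q$. Define
$$U(y)=\chi_0(y)\,[\zeta^K]\prod_{j=2}^m\Lambda(x_1,x_j;y).$$
Then $\sum_j\xi_jU(x_j)$ is the right side of (7). Writing $\Lambda=1+(\Lambda-1)$ and expanding,
$$U(y)=\sum_{r=0}^{M-1}\frac1{r!}\sum_{j_1,\dots,j_r}H_r(x_1,x_{j_1},\dots,x_{j_r};y),$$
where the inner sum runs over distinct indices in $\{2,\dots,m\}$, and
$$H_r(x,x'_1,\dots,x'_r;y)=\chi_0(y)\,[\zeta^K]\prod_{l=1}^r\big(\Lambda(x,x'_l;y)-1\big).$$
The function $H_r$ does not depend on $m$. It has cost $\lesssim(K+1)^r2^{\bar\lambda K}$, with all factors in $y$ supported where $\chi_0$ is.

**Step 3: realization.** Consider one product $f_0(x)f_1(x'_1)\cdots f_r(x'_r)u_0(y)$ in the representation of $H_r$. After rescaling by a constant, $\|u_0\|_\lambda\le1$ on $\mathbb R^q$. For $e_0,\dots,e_r\in[-\eta/M,\eta/M]$, set
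$$g=1+1_Q\sum_{l=1}^re_lf_l,\qquad u=e_0u_0,\qquad\varphi=1_{Q_0}f_0/g .$$
The expression inside the expectation in (7) is then a polynomial of degree at most $M$ in each $e_l$. Its coefficient of $e_0e_1\cdots e_r$ is
$$f_0(x_1)\sum_{j_1,\dots,j_r}\prod_{l=1}^rf_l(x_{j_l})\ \sum_{j=1}^m\xi_ju_0(x_j).$$
By Lagrange interpolation, this coefficient is a linear combination of the values of the polynomial on a finite grid. The grid and the weights depend only on $M$, $r$ and $\eta$.

Integrate over the representation of $H_r/r!$ and sum over $r$. This gives a signed measure on triples for which (7) holds, with total variation $\lesssim(K+1)^M2^{\bar\lambda K}$. Finally, sample from its normalized absolute value, and multiply $\varphi$ by the sign and the total variation. ∎

### B.3 Proof of Theorem 2

Let $B_0$ be smooth and compactly supported, with $0\le B_0\le1$ and $B_0(0)=1$. Put
$$B(x)=B_0\big(n^{\rho^*/\gamma}(x_R-x_{0,R})\big),$$
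with $B=1$ if $R=\emptyset$. Then $\|B\|_\gamma\lesssim n^{\rho^*}$, and the support of $B$ has volume $\lesssim n^{-\rho^*d_\tau/\gamma}$. Throughout, $Y\in\{-1,1\}$.

If $\rho^*=1/\kappa$, take $X$ uniform, $\pi=1/2$ and $\mu_0=0$. Compare $\tau=0$ with $\tau=cn^{-\rho^*}B$ for a small constant $c$. The Kullback–Leibler divergence between the samples is $O(c^2)$, and the two-point bound gives the claim.

Now suppose $\rho^*<1/\kappa$ and put $z=1-\kappa\rho^*>0$. By (4), $\rho^*=a+b+G(z)$. Fix $\epsilon\in(0,1)$ and integers $M>1/\epsilon$ and $J\ge2/\epsilon$. A small constant $\eta$ is chosen in Step 3. Constants may depend on these quantities. In this proof,
$$\ell_\mu=n^{-(1+\epsilon)/d_\mu},\qquad\ell_\pi=n^{-(1+\epsilon)/d_\pi}.$$

**Step 1: few units are poorly separated.** Cover $[0,1]^S$ by a grid of $\mu$-cubes of side $\ell_\mu$, and $[0,1]^T$ by a grid of $\pi$-cubes of side $\ell_\pi$. The two families are regarded as distinct even if $S=T$. The *patch* of a cube is the concentric cube with three times its side.

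Link two units if they lie in a common patch. Let $\mathcal E$ be the event that all connected components have at most $M$ units. For any covariate density bounded by $p_+$, counting trees on $M+1$ units gives
$$\mathbb P(\mathcal E^c)\lesssim n^{M+1}n^{-(1+\epsilon)M}\to0. \tag{8}$$

Rescale the $\pi$-cube of unit $i$ to $Q_0$. Let $K_i$ be the sum of the separation levels between $i$ and the other units in the patch of that cube. Define $K'_i$ in the same way from its $\mu$-cube. Call $i$ *good* if
$$\bar\beta K_i+\bar\alpha K_i'\le G(z)\log_2n,$$
and *bad* otherwise.

**Lemma 2.** *For any covariate density bounded by $p_+$, $\ \mathbb P(\{i\text{ is bad}\}\cap\mathcal E\mid X_i)\lessapprox n^{-z}$.*

*Proof.* Another unit contributes levels $(k,k')$ to $(K_i,K'_i)$, where level zero means that it lies outside the patch. Levels are finite almost surely. For each $(k,k')\ne(0,0)$ we find $y\ge\max(k,k')/\log_2n$ such that this contribution has probability $\lesssim n^{-1-y}$ and
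$$(\bar\beta k+\bar\alpha k')/\log_2n\le G(y). \tag{9}$$

If $k'=0$, take $y=kd_\pi/\log_2n$. The left side of (9) is then $G_\pi(y)$. The case $k=0$ is symmetric.

Otherwise, put $p=1/d_\mu+k'/\log_2n$ and $q=1/d_\pi+k/\log_2n$. The unit is within $4n^{-p}$ of $X_i$ in the coordinates $S$, and within $4n^{-q}$ in the coordinates $T$. By symmetry assume $p\ge q$, and take
$$y=pd_\mu+q(d_\cup-d_\mu)-1 .$$
The probability bound follows by computing a volume. The lower bound on $y$ follows from $y+1\ge\max(pd_\mu,qd_\pi)$.

The left side of (9) equals $\bar\alpha p+\bar\beta q-\bar a-\bar b$. For fixed $y$, this is an affine function of $q\in[1/d_\pi,(y+1)/d_\cup]$. At the left endpoint it is at most $\bar ay$, because $p\le(y+1)/d_\mu$. At the right endpoint $p=q$, and it equals $G_\cup(y)$. This proves (9).

On $\mathcal E$, some number $r<M$ of units contribute. If $i$ is bad, then (9) and superadditivity give
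$$G\Big(\sum_jy_j\Big)\ge\sum_jG(y_j)>G(z),$$
so $\sum_jy_j>z$. By a union bound over the $r$ units, a given list of levels occurs with probability
$$\lesssim n^{-\sum y_j}\le\min\big(n^{-z},\ 2^{-\sum\max(k_j,k'_j)}\big).$$
Use the first bound for the polylogarithmically many lists with all levels at most $C\log n$. For large $C$, the second bound sums to $O(n^{-z})$ over the remaining lists. ∎

**Step 2: one layer.** Let $\bar K=\lceil G(z)\log_2n/\min(\bar\alpha,\bar\beta)\rceil$. A *layer of intensity $t$* is generated as follows. Each cube is independently *active* with probability $t$.

- An active $\pi$-cube draws $K$ uniformly from $\{0,\dots,\bar K\}$, and then $(\varphi,g,u)$ from Lemma 1 with $\lambda=\beta$. These are rescaled to the cube as functions of $x_T$, and $u$ is multiplied by $\eta\ell_\pi^\beta$.
- An active $\mu$-cube draws $K'$ and $(\varphi',g',u')$ in the same way, as functions of $x_S$, with $\lambda=\alpha$ and multiplier $\eta\ell_\mu^\alpha$.
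- An inactive cube has level $0$ and triple $(0,1,0)$.

Using the variables of the $\pi$-cube and the $\mu$-cube that contain $x$, define
$$\chi(x)=\Gamma^{-1}B(x)\,\varphi(x_T)\,\varphi'(x_S)\,1\{\bar\beta K+\bar\alpha K'\le G(z)\log_2n\},$$
where $\Gamma=C(\bar K+1)^{2M}n^{G(z)}$. By Lemma 1, $|\chi|\le1$ for a suitable constant $C$.

A layer is either *coupled* ($\iota=1$) or *uncoupled* ($\iota=0$). It contributes a density factor and an outcome term,
$$f(x,w)=\big(1+\iota t\chi(x)\big)\prod_{\pi\text{-cubes}}g(x_T)\big(1+wu(x_T)\big)\prod_{\mu\text{-cubes}}g'(x_S),\qquad v(x)=\sum_{\mu\text{-cubes}}u'(x_S).$$

Fix the covariates and treatments $(x_i,w_i)$ of a component with at most $M$ units. We work in the commutative algebra generated by variables $\xi_i$, one per unit, subject to $\xi_i^2=0$. Its norm is the sum of the absolute coefficients. In this algebra,
$$(1+c\xi_i)(1+c'\xi_i)=1+(c+c')\xi_i,\qquad\exp\Big(\sum_ic_i\xi_i\Big)=\prod_i(1+c_i\xi_i). \tag{10}$$
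Define
$$Z_\iota(t)=\mathbb E\prod_if(x_i,w_i)\big(1+\xi_iv(x_i)\big).$$
Only a bounded number of patches meet the component. So $Z_\iota$ is a polynomial in $t$ with $Z_\iota(0)=1$, whose degree and coefficients are bounded uniformly in $n$ and in the configuration.

Expand $\prod_i(1+t\chi(x_i))$ in $Z_1-Z_0$. Each term contains a factor $t\chi(x_i)$, which vanishes unless both cubes of unit $i$ are active. Hence $Z_1-Z_0=O(t^3)$. The coefficient of $t^3$ comes from terms with one such factor and with no other relevant cube active.

In such a term the two active cubes are independent. Apply (7) to the $\pi$-cube with variables $\eta\ell_\pi^\beta w_j$, and to the $\mu$-cube with variables $\eta\ell_\mu^\alpha\xi_j$. Only $(K,K')=(K_i,K'_i)$ contributes, and only if $i$ is good. The coefficient of $t^3$ is therefore
$$\vartheta\sum_{i\text{ good}}B(x_i)w_i\xi_i,\qquad\vartheta=\frac{\eta^2\ell_\pi^\beta\ell_\mu^\alpha}{\Gamma(\bar K+1)^2}.$$
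The power series of $\log Z_\iota(t)$ converges and is bounded on a fixed complex disc around zero. Consequently,
$$\log Z_1(t)-\log Z_0(t)=t^3\vartheta\sum_{i\text{ good}}B(x_i)w_i\xi_i+\sum_{j=4}^{J+2}C_jt^j+O(t^{J+3}), \tag{11}$$
where the $C_j$ do not depend on $t$ and the remainder is uniform.

By (10), the leading term of (11) acts as a treatment effect on the good units. The next step cancels the terms $C_j$ by Richardson extrapolation.

**Step 3: the two priors.** Choose integers $m_1,\dots,m_J$ with
$$m_0:=\sum_{r=1}^Jm_rr^3>0,\qquad\sum_{r=1}^Jm_rr^j=0\quad(4\le j\le J+2).$$
They exist by solving a Vandermonde system over $\mathbb Q$ and clearing denominators. Set $t=n^{-\epsilon}$ and $\theta_n=m_0t^3\vartheta$. Then
$$\theta_n\asymp n^{-\rho^*-(3+a+b)\epsilon}(\log n)^{-2M-2}. \tag{12}$$

Under both hypotheses, draw $|m_r|$ independent layers of intensity $rt$ for each $r=1,\dots,J$.

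- Under hypothesis 0, the layers with $m_r>0$ are coupled, the others are uncoupled, and $\tau=0$.
- Under hypothesis 1, the layers with $m_r<0$ are coupled, the others are uncoupled, and $\tau=\theta_nB$.

Let $\bar f$ be the product of the density factors, and let $\mu_0$ be the sum of the outcome terms. Put $N=\sum_w\int\bar f(x,w)\,dx$. Give $(X,W)$ the density $\bar f/N$, and let $\mathbb E[Y\mid X,W]=\mu_0(X)+W\tau(X)$.

For small $\eta$ and large $n$, every realization lies in $\mathcal P$. To see this, note that at each point $\bar f$ is a product of factors in $[1-\eta,1+\eta]$, and the number of nontrivial factors is bounded independently of $\eta$ and $n$. This gives the density bounds. The treatment odds are
$$\frac{\pi(x)}{1-\pi(x)}=\frac{\bar f(x,1)}{\bar f(x,0)}=\prod\big(1+u(x_T)\big),$$
with the product over layers and $\pi$-cubes, so $\pi$ depends only on $x_T$. Likewise $\mu_0$ depends only on $x_S$. The patches have bounded overlap, so $\|\pi-\frac12\|_\beta\lesssim\eta$ and $\|\mu_0\|_\alpha\lesssim\eta$. Finally, $\|\tau\|_\gamma\to0$ by (12). We may also assume $\bar f\ge1/2$ and $|\mu_0|+|\tau|\le1/2$.

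Let $\mathbb E_0,\mathbb E_1$ denote expectation over the layers under the two hypotheses. As prior $j$, take the law of the layers *reweighted by* $N^n/\mathbb E_jN^n$. This prior is still supported on $\mathcal P$, and the reweighting cancels the normalization. The resulting law $P_j$ of the sample has density
$$\frac1{2^n\,\mathbb E_jN^n}\ \mathbb E_j\prod_{i=1}^n\bar f(x_i,w_i)\Big(1+y_i\big(\mu_0(x_i)+w_i\tau(x_i)\big)\Big). \tag{13}$$

**Step 4: the mixtures are indistinguishable.** Let $P_*$ be generated as $P_1$ is, except that on $\mathcal E$ the outcomes of bad units are drawn with the treatment effect set to zero.

Given the layers, the covariates are independent with density at most $p_+$, so (8) and Lemma 2 apply. Given also the covariates and treatments, changing the outcome law of unit $i$ costs $O(\tau(X_i)^2)$ in Kullback–Leibler divergence. By data processing, Lemma 2 and (12),
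$$\mathrm{KL}(P_1,P_*)\lessapprox\theta_n^2\,n^{1-\rho^*d_\tau/\gamma}\,n^{-z}=\theta_n^2n^{2\rho^*}\lesssim n^{-6\epsilon}. \tag{14}$$

It remains to compare $P_0$ with $P_*$ on $\mathcal E$. Different components involve disjoint sets of cubes, so the expectation of the product in (13) factorizes over components. For one component, put
$$\mathcal Z_j=\mathbb E_j\prod_i\bar f(x_i,w_i)\big(1+\xi_i\mu_0(x_i)\big).$$
By independence and (10), $\mathcal Z_j$ is the product of the quantities $Z_\iota(rt)$ of its layers. By (11) and the choice of the $m_r$,
$$\mathcal Z_0=\mathcal Z_1\prod_{r=1}^J\Big(\frac{Z_1(rt)}{Z_0(rt)}\Big)^{m_r}=\mathcal Z_1\prod_{i\text{ good}}\big(1+\theta_nB(x_i)w_i\xi_i\big)+O(t^{J+3}).$$

Write both sides as multilinear polynomials in the $\xi_i$, and substitute $\xi_i=y_i$. The left side becomes this component's factor in the density of $P_0$. By (10), the main term on the right becomes its factor in the density of $P_*$. Both factors are at least $4^{-M}$, so their ratio is $1+O(t^{J+3})$.

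There are at most $n$ components, and $nt^{J+3}\to0$. Thus, uniformly on $\mathcal E$,
$$\frac{dP_0}{dP_*}=c_n(1+o(1)),\qquad c_n=\frac{\mathbb E_1N^n}{\mathbb E_0N^n}.$$
By (8), both $P_0(\mathcal E)$ and $P_*(\mathcal E)$ tend to one, which forces $c_n\to1$. Hence $\mathrm{TV}(P_0,P_*)\to0$. With (14) and Pinsker's inequality, $\mathrm{TV}(P_0,P_1)\to0$.

The target $\tau(x_0)$ equals $0$ under prior 0 and $\theta_n$ under prior 1. Every estimator therefore has maximal squared risk at least
$$\frac{\theta_n^2}{8}\big(1-\mathrm{TV}(P_0,P_1)\big).$$
Since $\epsilon$ was arbitrary, (12) proves the lower bound. Theorem 1 supplies the matching upper bound. ∎

### B.4 Proof of Corollary 1

The function $\rho\mapsto\rho-a-b-G(1-\kappa\rho)$ is strictly increasing and equals $1/\kappa-a-b$ at $\rho=1/\kappa$. With (4), this proves part 1.

If $a+b<1/\kappa$, then $1-\kappa\rho_l>0$ for every $l$. Equations (2) and (4) then give $\rho^*>a+b$ and the comparison of $\rho_\mu$ with $\rho_\pi$.

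Direct calculation gives $1-\kappa\max(\rho_\mu,\rho_\pi)=z_0$. By (2), $\rho_\cup$ exceeds this maximum exactly when $G_\cup(z_0)>\bar cz_0$. Substituting $d_\cup=d_\mu+d_\pi-|S\cap T|$ gives (3).

If $S=T$, then $G_\cup(z_0)=(\bar a+\bar b)z_0>\bar cz_0$. If $S\cap T=\emptyset$, then $s\le\bar c$ and $G_\cup(0)\le0$, so (3) fails. Finally, $\rho_\mu$ and $\rho_\pi$ do not depend on $|S\cap T|$, while $G_\cup(z)$ is strictly increasing in $|S\cap T|$ for $z\ge0$. ∎

### B.5 Proof of Proposition 1

Let $\ell=n^{-1/(\kappa\gamma)}$ and $\mathcal B=\{x\in[0,1]^d:\|x_R-x_{0,R}\|_\infty\le\ell\}$. In each treatment arm, use the units in $\mathcal B$ to regress $Y$, with weights $1/p(X)$, on the polynomials in $x_R$ of degree at most $\lceil\gamma\rceil-1$ in each coordinate. Output the difference of the two fits at $x_0$, clipped to $[-L,L]$, or zero if a fit is undefined.

The population fits are projections under the measures $\pi(x_T)\,dx$ and $(1-\pi(x_T))\,dx$ on $\mathcal B$. Since $S\cap T=\emptyset$, under both measures $x_S$ is uniform and independent of the other coordinates.

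Let $\bar\mu$ be the Lebesgue projection of $\mu_0$ on $\mathcal B$ onto those polynomials in the regression that involve only $x_{R\cap S}$. Each monomial in the regression factors into a function of $x_{R\cap S}$ and a function of $x_{R\setminus S}$. So $\mu_0-\bar\mu$ is orthogonal to every such monomial under both measures, and $\mu_0$ has the same projection in both arms.

The difference of the population fits is therefore the projection of $\tau$ in the treated arm. By overlap, the rescaled Gram matrices have eigenvalues bounded above and away from zero. Taylor approximation then shows that this difference is $\tau(x_0)+O(\ell^\gamma)$ at $x_0$.

The rescaled empirical Gram matrices and moment vectors are unbiased, with variance $O(1/(n\ell^{d_\tau}))$. By Chebyshev's inequality, the empirical Gram matrices are well conditioned except with probability of the same order. The squared risk is thus $\lesssim\ell^{2\gamma}+1/(n\ell^{d_\tau})\asymp n^{-2/\kappa}$. ∎
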